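# The Hierarchy of Information Leakage Games: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information leakage game, a defender chooses among $m$ protocols, an attacker chooses among $k$ ways of interfering with them, and the payoff is the information leaked about a secret. The equilibrium leakage depends on who moves first and on whether the defender's choice is visible. Alvim, Chatzikokolakis, Kawamoto and Palamidessi arranged the resulting games in a partial order. We determine, for every $m$ and $k$, exactly which tuples of additive equilibrium leakages occur, as the system, the prior and the continuous convex vulnerability vary. The answer is a short list of explicit conditions. It includes sharp reverse inequalities and, when $m=k$, nonlinear inequalities that involve all the games at once. Up to a positive scale factor, every admissible tuple is realized by a one-bit secret under Bayes vulnerability. We also show that mixed and behavioral strategies give the same value in the attacker-first game with hidden choice, which corrects a published separation. Finally, for uniform $n$-bit passwords, we show that hiding the order of comparisons in a password checker lowers the multiplicative Bayes leakage of one run from $n+1$ to $(\ln n)/e+O(1)$.

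## 1. Introduction

A system that cannot avoid leaking information may still leak less by running a protocol picked at random. If the attacker also controls some input, the two choices form a zero-sum game. Alvim et al. [1,2] studied six versions of this game. The table lists them, with the letters we use for their additive leakage at equilibrium.

| Defender's choice | simultaneous | defender first | attacker first |
|---|---|---|---|
| visible | Game I: $v$ | Game II: $t$ | Game III: $b$ |
| hidden | Game IV: $h$ | Game V: $h$ | Game VI: $\ell$ |

Their main comparison is the hierarchy
$$t\ge v\ge b\ge \ell,\qquad v\ge h\ge \ell ,$$
in which $b$ and $h$ are incomparable. It tells the defender which rules to prefer. It does not say how large the gaps can be, or whether one gap constrains another.

**Example 1 (Does hiding help?).** Suppose that hiding the protocol strictly reduces leakage when the attacker moves first, that is, $\ell<b$. Must it also do so under simultaneous play, that is, must $h<v$? The hierarchy is silent. We will see that the answer is yes when $m=k=2$, and no for every other pair $m,k\ge2$.

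We settle all questions of this kind by describing the set of possible tuples $(t,v,b,h,\ell)$. As in [1], games are finite, the system runs once, and vulnerabilities are continuous and convex.

Our contributions are the following.

- We characterize the possible tuples for every $m$ and $k$, boundary cases included (Theorem 1 and Remark 1). Besides the hierarchy, the conditions contain the reverse bounds $t\le mv$ and $t(t-v)\le(k-1)v(t-b)$, two implications for $m=2$, and at most two strict inequalities for $m=k$.
- We show that one secret bit, $m+3$ outputs and a positive multiple of Bayes vulnerability suffice to realize every possible tuple.
- The hierarchy of [1] splits Game VI into a mixed and a behavioral version, and reports that they can differ. We show that their values always coincide (Proposition 1).
- For nonnegative gain functions, we find the least multiplicative leakage under hidden choice that is compatible with any given table of pure payoffs (Proposition 5).
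- For the password checker of [1] with a uniform prior, we extend the optimality of the uniform order from Bayes vulnerability to all symmetric vulnerabilities, and we compute the Bayes leakage of all six games (Theorem 2).

**Plan of the paper.** Section 2 fixes notation, and Section 3 gives an example. Section 4 constructs channels with prescribed leakage. Section 5 defines the games, and Section 6 proves the characterization. Section 7 treats the password checker. Sections 8 and 9 discuss related work and conclude.

## 2. Preliminaries

We write $\mathbb D\mathcal I$ for the set of distributions on a finite set $\mathcal I$. The point distribution on $i$ is denoted $e_i$ and called a *vertex*. We put $z^+=\max\{z,0\}$.

### 2.1. Basic concepts from game theory

The defender's actions are $\mathcal D=\{0,\dots,m-1\}$ and the attacker's are $\mathcal A=\{0,\dots,k-1\}$. In a payoff matrix $u$, the defender picks a row and minimizes, while the attacker picks a column and maximizes. Column $a$ is denoted $u_a$, and
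$$\operatorname{val}(u)=\min_{\delta\in\mathbb D\mathcal D}\max_a\; u_a\cdot\delta .$$
This value is continuous and nondecreasing in the entries of $u$.

We use the minimax theorem in the following form [9]. If the functions $F_a:\mathbb D\mathcal D\to\mathbb R$ are continuous and convex, then some $\alpha\in\mathbb D\mathcal A$ satisfies
$$\sum_a\alpha_aF_a(\gamma)\ \ge\ \min_\delta\max_aF_a(\delta)\qquad\text{for all }\gamma\in\mathbb D\mathcal D. \tag{1}$$

### 2.2. Quantitative information flow

Let $\mathcal X$ and $\mathcal Y$ be finite sets of secrets and outputs. A *channel* is a stochastic matrix $C:\mathcal X\times\mathcal Y\to[0,1]$. A *vulnerability* is a continuous convex function $\mathbb V:\mathbb D\mathcal X\to\mathbb R$ [6]. Examples are Bayes vulnerability $\max_x\pi(x)$ and the $g$-vulnerability $\max_w\sum_x\pi(x)g(w,x)$ of a gain function $g$ [7].

Extend $\mathbb V$ to nonnegative vectors by positive homogeneity. The extension is continuous, convex and subadditive. The *posterior vulnerability* of $C$ under a prior $\pi$ is
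$$\mathbb V[\pi,C]=\sum_y\mathbb V\big(\pi(\cdot)\,C(\cdot,y)\big).$$
It is therefore continuous and convex in $C$, and at least $\mathbb V(\pi)$. The *additive leakage* is $\mathbb V[\pi,C]-\mathbb V(\pi)$. When $\mathbb V(\pi)>0$, the *multiplicative leakage* is $\mathbb V[\pi,C]/\mathbb V(\pi)$. Leakage is additive unless stated otherwise.

## 3. An illustrative example

The running example of [1] has a uniform secret bit and uses Bayes vulnerability. Actions $d$ and $a$ select the channel $C_{da}$, where
$$C_{00}=\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad C_{01}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad C_{10}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad C_{11}=\begin{pmatrix}1/3&2/3\\2/3&1/3\end{pmatrix}.$$
If the defender secretly picks $d=0$ with probability $s$, the leakage is $(1-s)/2$ against $a=0$ and $|4s-1|/6$ against $a=1$. The equilibrium leakages are
$$(t,v,b,h,\ell)=\left(\tfrac12,\tfrac3{10},\tfrac16,\tfrac3{14},0\right).$$

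Consider any other $2\times2$ game with the same $t,v,b,\ell$. The hierarchy confines its $h$ to $[0,3/10]$. Theorem 1 shows that the possible values form exactly the half-open interval $[0,1/4)$.

## 4. Prescribing the leakage of a protocol composition

Fix channels $C_{da}$ of a common type, a prior $\pi$ and a vulnerability $\mathbb V$. A *hidden choice* of $d$ according to $\delta$ produces the channel $\sum_d\delta_dC_{da}$. Its leakage is
$$F_a(\delta)=\mathbb V\Big[\pi,\sum_d\delta_dC_{da}\Big]-\mathbb V(\pi).$$
Each $F_a$ is continuous, convex and nonnegative. The *payoff table* is $u(d,a)=F_a(e_d)$. A *visible choice* outputs $d$ as well, and its leakage is $u_a\cdot\delta$. By convexity, $F_a(\delta)\le u_a\cdot\delta$.

A *hinge* is a function $\delta\mapsto(q\cdot\delta)^+$ with $q\in\mathbb R^m$. Affine functions on $\mathbb D\mathcal D$ are restrictions of linear ones, so their positive parts are hinges. In particular, nonnegative constants are hinges.

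**Lemma 1 (Realization by one bit).** *Let each of $G_0,\dots,G_{k-1}$ be a sum of $N$ hinges. For every sufficiently small $\varepsilon>0$ there are channels $C_{da}$ with two secrets and $N+1$ outputs such that, under the prior $(2/3,1/3)$ and Bayes vulnerability, $F_a=\varepsilon G_a$ for all $a$.*

*Proof.* Write $G_a(\delta)=\sum_{y=1}^N(q_{ay}\cdot\delta)^+$, and let $\varepsilon\sum_y|q_{ay}(d)|\le1/3$ for all $a,d$. For $1\le y\le N$ put
$$J_{da}(1,y)=\varepsilon\,q_{ay}(d)^+,\qquad J_{da}(0,y)=\varepsilon\,(-q_{ay}(d))^+ .$$
Put $J_{da}(x,0)=\pi(x)-\sum_{y\ge1}J_{da}(x,y)$. Then $J_{da}(0,0)\ge1/3\ge J_{da}(1,0)\ge0$, and $C_{da}(x,y)=J_{da}(x,y)/\pi(x)$ is a channel. With $J=\sum_d\delta_dJ_{da}$, the posterior Bayes vulnerability of the hidden choice is
$$\sum_{y=0}^N\max\{J(0,y),J(1,y)\}=\frac23+\sum_{y=0}^N\big(J(1,y)-J(0,y)\big)^+=\frac23+\varepsilon G_a(\delta).\qquad\square$$

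Dividing the vulnerability by $\varepsilon$ gives $F_a=G_a$.

## 5. Information leakage games

### 5.1. The games and their values

An $m\times k$ *leakage game* consists of the channels $C_{da}$, the prior and the vulnerability. By [1, Section 5], the equilibrium leakages of its versions are
$$
\begin{aligned}
&\text{Game I:} && v=\operatorname{val}(u),\\
&\text{Game II:} && t=\min_d\max_a u(d,a),\\
&\text{Game III:} && b=\max_a\min_d u(d,a),\\
&\text{Games IV and V:} && h=\min_\delta\max_aF_a(\delta),\\
&\text{Game VI (behavioral):} && \ell=\max_a\min_\delta F_a(\delta).
\end{aligned}
$$
The payoffs used in [1] are these numbers plus the constant $\mathbb V(\pi)$. We call $(t,v,b,h,\ell)$ the *leakage vector* of the game.

### 5.2. Mixed and behavioral strategies in Game VI

A behavioral strategy of the defender is a map $\phi:\mathcal A\to\mathbb D\mathcal D$, with leakage $F_a(\phi(a))$ against $a$. A mixed strategy is a distribution $\sigma$ on maps $s:\mathcal A\to\mathcal D$. Against $a$ it produces the channel $\sum_s\sigma(s)C_{s(a)a}$. Its leakage is thus $F_a(\sigma_a)$, where $\sigma_a$ is the law of $s(a)$.

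**Proposition 1 (The two versions of Game VI coincide).** *For every strategy of either kind, there is one of the other kind that produces the same channel against each $a$. Hence both versions have value $\ell$.*

*Proof.* Given $\sigma$, take $\phi(a)=\sigma_a$, as in [1]. Given $\phi$, use Kuhn's product construction [8] and set $\sigma(s)=\prod_a\phi(a)(s(a))$. Then $\sigma_a=\phi(a)$ for every $a$. $\square$

For the game of Section 3, the last example of [1, Section 5] reports posterior vulnerability $4/7$ with mixed strategies and $1/2$ with behavioral ones. The first number is incorrect. Let the defender use the map $a\mapsto0$ with probability $1/4$ and the map $a\mapsto a$ with probability $3/4$. Then $d=0$ has probability $1$ against $a=0$ and probability $1/4$ against $a=1$. The posterior vulnerability is $1/2$ in both cases.

## 6. Comparing the leakage games

**Theorem 1 (Characterization of leakage vectors).** *Let $m,k\ge2$. A real tuple $(t,v,b,h,\ell)$ is the leakage vector of some $m\times k$ leakage game if and only if it satisfies the following conditions.*

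**(C1)** $0\le\ell\le b\le v\le t$ *and* $\ell\le h\le v$.

**(C2)** $t\le mv$ *and* $t(t-v)\le(k-1)\,v\,(t-b)$.

**(C3)** *If $m=2$, then $v=t$ implies $b=t$, and $h=t$ implies $\ell=t$.*

**(C4)** *If $m=k$, $(k-1)v<t$ and $\ell<b$, then*
$$(v-h)\big(t-(k-2)b-\ell\big)>\eta\,(b-\ell)\big(t-(k-1)h\big),\qquad\text{where }\ \eta=\frac{t-v}{t-b}-\frac{(k-2)v}{t}.$$

**(C5)** *If $m=k=2$, $v<t$ and $\ell<b$, then*
$$\frac{t-\ell}{t-h}<\frac{t-b}{t-v}+\frac{b-\ell}{t-\ell}.$$

*Every such tuple is realized with two secrets, $m+3$ outputs, the prior $(2/3,1/3)$ and a positive multiple of Bayes vulnerability.*

**Remark 1 (A player with one action).** If $m=1$, the five values are equal and nonnegative, and constant functions $F_a$ realize any such tuple. If $k=1$ and $m\ge2$, then $t=v=b\ge h=\ell\ge0$. Any such tuple is realized by applying Lemma 1 to $\ell+(b-\ell)\sum_d(2\delta_d-1)^+$.

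Condition (C1) is the hierarchy of [1]. It follows at once from Section 5.1 and $0\le F_a(\delta)\le u_a\cdot\delta$. We prove the necessity of (C2)–(C5) in Sections 6.1 and 6.2, and sufficiency in Section 6.3.

We will use the following observation twice. If (C1) holds and $(k-1)v<t$, then $\frac{v-b}{t-b}\le\frac vt$, and so
$$\eta=1-\frac{v-b}{t-b}-\frac{(k-2)v}{t}\ \ge\ 1-\frac{(k-1)v}{t}>0. \tag{2}$$

### 6.1. Simultaneous games vs. sequential games

In this subsection and the next, fix a game and a strategy $\delta$ that is optimal in Game I, so that $u_a\cdot\delta\le v$ for all $a$. Number the columns so that $\min_du(d,0)=b$. For each row $d$, choose a column $a(d)$ with $u(d,a(d))\ge t$.

**Proposition 2 (Reverse inequalities).** *Every leakage vector satisfies (C2) and (C3).*

*Proof.* Let $\omega_a=\sum_{d:\,a(d)=a}\delta_d$. Since $u\ge0$,
$$t\,\omega_a\le v\qquad\text{for all }a. \tag{3}$$
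The $\omega_a$ sum to $1$ and at most $m$ of them are nonzero, so $t\le mv$.

Column $0$ gives $t\omega_0+b(1-\omega_0)\le v$, that is, $t-v\le(t-b)(1-\omega_0)$. Summing (3) over $a\ne0$ gives $t(1-\omega_0)\le(k-1)v$. Together these yield the second part of (C2).

Now let $m=2$, so that $\mathbb D\mathcal D$ is a segment. At one endpoint $e_d$ we have $F_a(e_d)\le t$ for all $a$. Suppose $\ell<t$. Then each $F_a$ is below $t$ somewhere. By convexity and continuity, it is below $t$ at every point other than $e_d$ that is close enough to $e_d$. There are finitely many $a$, so $h<t$. The same argument, applied to the linear functions $\gamma\mapsto u_a\cdot\gamma$, shows that $b<t$ implies $v<t$. $\square$

### 6.2. Visible choice vs. hidden choice

Assume in this subsection that $m=k$, $(k-1)v<t$ and $\ell<b$. By (3), all $k$ numbers $\omega_a$ are nonzero. Hence $d\mapsto a(d)$ is a bijection, and we may number the rows so that $u(d,d)\ge t$ for all $d$.

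Take $\alpha$ as in (1), so that $\sum_a\alpha_aF_a\ge h$ everywhere. Let $\gamma$ minimize $F_0$. Then $F_0(\gamma)\le\ell<b$, so $\gamma$ is not a vertex.

**Proposition 3 (Square games).** *Every leakage vector satisfies (C4).*

*Proof.* The idea is that $\delta$ puts substantial weight on every row, while $\alpha$ must earn more than $h$ on some row to make up for the low value of $F_0$ at $\gamma$.

*Step 1: bounds on $\delta$.* Column $0$ gives $\delta_0\le(v-b)/(t-b)$, and column $j\ge1$ gives $\delta_j\le v/t$. As the coordinates sum to $1$,
$$\delta_0\ge1-(k-1)v/t>0,\qquad \delta_j\ge\eta>0\quad(j\ge1).$$

Let $s_d=\sum_a\alpha_au(d,a)-h$ and $S=\sum_{j\ge1}s_j$. Applying (1) at the vertices gives $s_d\ge0$. Also $\sum_d\delta_ds_d\le v-h$. Therefore
$$v-h\ge\delta_0s_0+\eta S. \tag{4}$$
Put $E=t-(k-1)h$ and $B=t-(k-1)b$. Both are positive. For $j\ge1$ we have $s_j\ge\alpha_jt+\alpha_0b-h$, and summing gives
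$$S\ge E-\alpha_0B. \tag{5}$$

*Step 2: a second bound on $S$.* We claim that
$$S>\alpha_0(b-\ell)\qquad\text{if }0<\alpha_0<1. \tag{6}$$
Let $c_d=\sum_{j\ge1}\alpha_ju(d,j)$, $c_*=\max_{d\ge1}c_d$ and $\alpha_*=\max_{j\ge1}\alpha_j>0$. The diagonal entries give $c_*\ge\alpha_*t$. For $j\ge1$, column $j$ gives $0\le\delta_0u(0,j)\le v-t\delta_j$. Hence
$$\delta_0c_0\le\alpha_*\sum_{j\ge1}(v-t\delta_j)=\alpha_*\big((k-1)v-t+t\delta_0\big)<\alpha_*t\,\delta_0 ,$$
and so $c_0<c_*$. By (1) at $\gamma$ and convexity,
$$h\le\alpha_0\ell+\sum_d\gamma_dc_d\le\alpha_0\ell+c_* . \tag{7}$$

Every row satisfies $s_d\ge\alpha_0b+c_d-h$. If $c_*>h-\alpha_0\ell$, a row $d\ge1$ attaining $c_*$ has $s_d>\alpha_0(b-\ell)$, which gives (6). Otherwise both inequalities in (7) are equalities. Then every $d$ in the support of $\gamma$ has $c_d=c_*=h-\alpha_0\ell$. There are at least two such rows, and none is row $0$. Thus $S\ge2\alpha_0(b-\ell)$, which again gives (6).

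*Step 3: conclusion.* Condition (C4) reads $(v-h)(B+b-\ell)>\eta(b-\ell)E$.

- If $0<\alpha_0<1$, add $b-\ell$ times (5) to $B$ times (6). This gives $S(B+b-\ell)>(b-\ell)E$, and (4) completes the argument.
- If $\alpha_0=0$, then $S\ge E>0$ by (5), which gives the same strict inequality.
- If $\alpha_0=1$, then $h\le F_0(\gamma)\le\ell$, so $s_d\ge b-\ell>0$ for every $d$. The same combination gives $S(B+b-\ell)\ge(b-\ell)E$. Strictness now comes from the term $\delta_0s_0>0$ in (4). $\square$

For $2\times2$ games we need an identity. Let $\min\{M_0,M_1\}=t$ and $w,c<t$, and put
$$\Phi(c)=\operatorname{val}\begin{pmatrix}M_0&w\\ c&M_1\end{pmatrix}.$$
The defender's strategy proportional to $(M_1-c,\,M_0-w)$ equalizes the columns. The attacker's strategy proportional to $(M_1-w,\,M_0-c)$ equalizes the rows. Both have full support, and
$$\Phi(c)=\frac{M_0M_1-cw}{M_0+M_1-c-w}=t-\frac{(t-c)(t-w)}{M_0+M_1-c-w}<t .$$
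Consequently
$$\frac{t-\ell}{t-\Phi(\ell)}=\frac{t-b}{t-\Phi(b)}+\frac{b-\ell}{t-w}. \tag{8}$$

**Proposition 4 (Two actions each).** *Every leakage vector satisfies (C5).*

*Proof.* Let $M_d=u(d,d)\ge t$. Since $b<t$, we have $u(1,0)=b$ and $u(0,1)\le b$. Hence $\min\{M_0,M_1\}=t$. Define $\Phi$ with $w=\min\{u(0,1),\ell\}$. By monotonicity, $\Phi(b)\le v$.

Apply (1) at $e_0$ and at a minimizer of $F_1$. Since $F_0\le M_0$ and $\min F_1\le\ell$, the two inequalities give
$$\alpha_0M_0+\alpha_1w\ge h .$$
Applying (1) at $\gamma$ gives
$$\alpha_0\ell+\alpha_1M_1\ \ge\ \alpha_0\ell+\alpha_1\big(\gamma_0u(0,1)+\gamma_1M_1\big)\ \ge\ h .$$
If $\alpha_1>0$, then $\alpha_0\ell+\alpha_1M_1>h$, because $\gamma_0>0$. If $\alpha_1=0$, then $\alpha_0M_0+\alpha_1w=M_0>h$.

So, in the matrix defining $\Phi(\ell)$, the strategy $\alpha$ earns at least $h$ on both rows and more than $h$ on one. The defender's equalizing strategy has full support, so $h<\Phi(\ell)$. Now (C5) follows from (8), using $\Phi(b)\le v$ and $w\le\ell$. $\square$

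### 6.3. Realizing every admissible tuple

We first reduce the construction of a game to that of two matrices. The first is the payoff table. The second supplies linear lower bounds on the functions $F_a$.

**Definition 1 (Witness).** A *witness* for $(t,v,b,h,\ell)$ is a pair $(u,p)$ of real matrices of the same size such that:

1. $u\ge0$, $\ \min_d\max_au(d,a)=t$, $\ \operatorname{val}(u)=v$ and $\max_a\min_du(d,a)=b$;
2. $p\le u$ entrywise, and $\operatorname{val}(p)\ge h$;
3. each column $a$ satisfies $\min_du(d,a)\le\ell$ or $\min_dp(d,a)<\ell$.

**Lemma 2 (From witnesses to games).** *Let $m\ge2$. If a tuple satisfies (C1) and has a witness with at most $m$ rows and at most $k$ columns, then it is the leakage vector of an $m\times k$ game of the form stated in Theorem 1.*

*Proof.* Repeating rows or columns preserves a witness, so assume the size is $m\times k$. Let $z_a=\min_du(d,a)$ and $f_a=\min\{z_a,\ell\}$. For each $a$ with $z_a>\ell$, condition 3 provides a non-vertex $\gamma^a\in\mathbb D\mathcal D$ with $p_a\cdot\gamma^a\le\ell$. Choose $\theta\in[1/2,1)$ at least as large as every coordinate of these points. For $\tau\ge0$ define
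$$F_a^\tau(\delta)=\max\{f_a,\ p_a\cdot\delta-\tau\}+\sum_d\Big(u(d,a)-\max\{f_a,\ p(d,a)-\tau\}\Big)\frac{(\delta_d-\theta)^+}{1-\theta}.$$
The first term equals $f_a+(p_a\cdot\delta-\tau-f_a)^+$, and the coefficients in the sum are nonnegative. So $F^\tau_a$ is a sum of $m+2$ hinges, and Lemma 1 realizes these functions. Since $F_a^\tau(e_d)=u(d,a)$, Games II, I and III have values $t$, $v$ and $b$.

Game VI has value $\ell$ for every $\tau$. Indeed, if $z_a\le\ell$, then $F_a^\tau\le\ell$ at a vertex. If $z_a>\ell$, then $F_a^\tau(\gamma^a)=\ell$. Finally, a column with $z_a=b$ has $F_a^\tau\ge f_a=\ell$ everywhere.

The value $\min_\delta\max_aF_a^\tau(\delta)$ of Game IV is continuous in $\tau$. At $\tau=0$ it is at least $\operatorname{val}(p)\ge h$. For large $\tau$, the uniform $\delta$ shows that it is at most $\ell\le h$. Hence it equals $h$ for some $\tau$. $\square$

*Proof of Theorem 1.* Necessity follows from Propositions 2–4. For sufficiency, assume (C1)–(C5). We construct a witness in each of four cases.

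**Case 1: $v=t$.** If $m\ge3$, put $K=2t+1$ and
$$u=\begin{pmatrix}t&t\\K&b\\b&K\end{pmatrix},\qquad p=\begin{pmatrix}t&t\\K&-1\\-1&K\end{pmatrix}.$$
The uniform attack earns $t$ on every row of $p$. So $\operatorname{val}(p)=\operatorname{val}(u)=t$, and $(u,p)$ is a witness.

If $m=2$, then $b=t$ by (C3). If also $\ell=t$, take the $1\times1$ matrices $u=p=(t)$. Otherwise $h<t$ by (C3), and we take
$$u=\begin{pmatrix}t&t\\t&K\end{pmatrix},\qquad p=\begin{pmatrix}t&-1\\-1&K\end{pmatrix}.$$
Here $\operatorname{val}(p)=(tK-1)/(t+K+2)$ tends to $t$ as $K\to\infty$, so a large $K\ge t$ gives a witness.

**Case 2: $v<t\le(k-1)v$.** Then $v>0$ and $k\ge3$. Let $r=\min\{m,k-1\}\ge2$. By (C2) we have $t\le rv$, so
$$N=\frac{r-1}{1/v-1/t}\ge t .$$
The $r\times r$ matrix $\operatorname{diag}(t,N,\dots,N)$ has value $(1/t+(r-1)/N)^{-1}=v$, and each of its columns contains a zero. Append a constant column $b$ to obtain $u$, and a constant column $-1$ to obtain $p$. Since $b\le v$, both matrices have value $v$, and $(u,p)$ is a witness.

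In the remaining cases $(k-1)v<t$. The first part of (C2) then gives $v>0$ and $k\le m$. The second part reads
$$\frac{t-v}{t-b}\le\frac{(k-1)v}{t}. \tag{9}$$
The right side is less than $1$, so $b<v$.

**Case 3: $(k-1)v<t$, and $k<m$ or $\ell=b$.** Put
$$\delta_0=1-\frac{(k-1)v}{t},\qquad \delta_j=\frac vt\quad(1\le j<k),\qquad N=b+\frac{v-b}{\delta_0}.$$
By (9), $\delta_0\le(v-b)/(t-b)$, so $N\ge t$. Let $W$ be the $k\times k$ matrix with $W(0,0)=N$, with $W(j,0)=b$ and $W(j,j)=t$ for $j\ge1$, and with zeros elsewhere. Every column of $W$ earns $v$ against $\delta$.

Let $\alpha_0=v/N$ and $\alpha_j=(v-\alpha_0b)/t>0$ for $j\ge1$. Every coordinate of $W\alpha$ equals $v$. Computing $\delta^{\mathsf T}W\alpha$ in two ways gives $\sum_a\alpha_a=1$. Hence $\operatorname{val}(W)=v$.

If $\ell=b$, then $u=p=W$ is a witness. Otherwise $k<m$. Append the row $(b,K,\dots,K)$ to obtain $u$, and the row $(-1,K,\dots,K)$ to obtain $p$. Since $\alpha_0<1$, for large $K\ge t$ the strategy $\alpha$ earns at least $v$ on the new rows. Both matrices then have value $v$, and $(u,p)$ is a witness.

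**Case 4: $(k-1)v<t$, $k=m$ and $\ell<b$.** Put
$$\delta_0=\frac{v-b}{t-b},\qquad\delta_1=\eta,\qquad\delta_j=\frac vt\quad(j\ge2),\qquad \xi=\frac{v-t\eta}{\delta_0}.$$
By (2), $\delta$ is a distribution. By (9), $\eta\le v/t$, so $\xi\ge0$. Also $v-t\eta=t\delta_0-(t-(k-1)v)$, so $\xi<t$. For $c\in\{\ell,b\}$ define the $k\times k$ matrix
$$W^c=\begin{pmatrix}t&\xi&0&\cdots&0\\ c&t&0&\cdots&0\\ b&0&t&&0\\ \vdots&\vdots&&\ddots&\\ b&0&0&&t\end{pmatrix}.$$
For $k=2$ this means the upper left $2\times2$ block. Every column of $W^b$ earns $v$ against $\delta$.

For each $c$, let $\alpha$ be the positive distribution determined by
$$\alpha_1(t-\xi)=\alpha_0(t-c),\qquad t\alpha_j=\alpha_0(t-b)+\alpha_1\xi\quad(j\ge2).$$
These equations say that all coordinates of $W^c\alpha$ are equal. Call their common value $h_c$, so that $\operatorname{val}(W^c)\ge h_c$. Averaging the rows with $\delta$, and separately summing rows $1,\dots,k-1$, gives
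$$h_c=v-\eta\,\alpha_0(b-c),\qquad (k-1)h_c=t-\alpha_0\big(t-(k-2)b-c\big).$$
For $c=b$ we obtain $h_b=v$, and hence $\operatorname{val}(W^b)=v$.

For $c=\ell$, eliminating $\alpha_0$ shows that the two sides of (C4) are equal at $h=h_\ell$. The left side minus the right side is strictly decreasing in $h$, because $(k-1)\eta<1$ and $t-(k-2)b-\ell>b-\ell$. Thus (C4) says precisely that $h<h_\ell$.

*Suppose $k\ge3$ or $\xi\le\ell$.* Take $u=W^b$, and obtain $p$ by subtracting $h_\ell-h>0$ from every entry of $W^\ell$. Then $\operatorname{val}(p)\ge h$ and $p(1,0)<\ell$. Every column of $u$ other than column $0$ has an entry at most $\ell$. So $(u,p)$ is a witness.

*Suppose $k=2$ and $\xi>\ell$.* Consider
$$u=\begin{pmatrix}t&\ell\\ b&N\end{pmatrix}.$$
At $N=t$ its value is at most $\operatorname{val}(W^b)=v$. As $N\to\infty$ its value tends to $t>v$. Choose $N\ge t$ with $\operatorname{val}(u)=v$.

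Define $\Phi$ with $M_0=t$, $M_1=N$ and $w=\ell$. Then $\Phi(b)=v$, and by (8) condition (C5) says that $h<\Phi(\ell)$. Obtain $p$ from $u$ by replacing the entry $b$ with $\ell$ and then subtracting $\Phi(\ell)-h$ from every entry. Then $\operatorname{val}(p)=h$, $p(1,0)<\ell$ and $u(0,1)=\ell$, so $(u,p)$ is a witness.

The four cases are exhaustive, and Lemma 2 completes the proof. $\square$

**Corollary 1.**

1. *When the numbers of actions are unrestricted, the leakage vectors are exactly the zero vector and the tuples satisfying (C1) with $v>0$.*
2. *Always $t\le\min\{m,k\}\,v$, and the factor is optimal.*
3. *For $m,k\ge2$, the implication "$\ell<b\Rightarrow h<v$" holds in all $m\times k$ games if and only if $m=k=2$.*

*Proof.* (1) If $v=0$, then $t=0$ by (C2) or Remark 1. If $v>0$, take $m\ge\max\{3,t/v\}$ and $k=m+1$. Then (C2) holds, and (C3)–(C5) are vacuous.

(2) Remark 1 covers $\min\{m,k\}=1$. Otherwise (C2) gives $t\le mv$ and $t(t-v)\le(k-1)vt$, hence $t\le kv$. Equality holds when the payoff table is the identity matrix of order $\min\{m,k\}$, padded by repetition. Lemma 1 realizes this table with linear $F_a$.

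(3) For $m=k=2$, use (C3) if $v=t$ and (C4) if $v<t$. The tuple $(1,1,1,1,0)$ is a counterexample for $m\ge3$, and $(2,1,1,1,0)$ is one for $k\ge3$. $\square$

### 6.4. Multiplicative leakage

Theorem 1 allows hidden choice to remove all additive leakage. For nonnegative gain functions, the saving in multiplicative leakage is limited. The lower bounds below follow from an inequality of Américo, Alvim and McIver [5, Theorem 3]. What we add is that they are attained, simultaneously, for every table. For a positive vector $z$, let $H(z)=(\sum_d1/z_d)^{-1}$.

**Proposition 5.** *Let $\mathbb V$ be a $g$-vulnerability with $g\ge0$ and $\mathbb V(\pi)>0$. Let $\rho(d,a)$ be the multiplicative leakage of $C_{da}$, and let $R_d=\max_a\rho(d,a)$. The multiplicative leakages of Games IV and VI are at least*
$$\max\{1,H(R)\}\qquad\text{and}\qquad\max\{1,\max_aH(\rho_a)\},$$
*respectively. Every table $\rho\ge1$ arises from a game with Bayes vulnerability in which both bounds are equalities.*

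*Proof.* For $g\ge0$, posterior vulnerability is homogeneous and nondecreasing in the entries of the channel matrix. So the multiplicative leakage of $\sum_d\delta_dC_{da}$ is at least
$$\max\{1,\ \max_d\delta_d\,\rho(d,a)\}. \tag{10}$$
Both bounds follow from $\min_\delta\max_d\delta_dz_d=H(z)$.

It remains to attain (10) for all $\delta$ and $a$. Let $\kappa=1/(1+\max_{d,a}\rho(d,a))$, and take an integer $N\ge m+1/\kappa$. The secrets are a symbol $*$, of probability $\kappa$, and the elements of $\mathbb Z_N$, each of probability $(1-\kappa)/N$. The prior Bayes vulnerability is $\kappa$.

Outputs lie in $\mathbb Z_N$, and the secret $*$ always produces a uniform output. Under $C_{da}$, a secret $x\in\mathbb Z_N$ produces $x+d$ with probability $\kappa\rho(d,a)/(1-\kappa)\le1$. Otherwise it produces a uniform element of $x+\{m,\dots,N-1\}$.

Consider column $y$ of the joint distribution of the hidden choice. The entry of $*$ is $\kappa/N$. For $d\in\mathcal D$, the entry of $y-d$ is $\kappa\delta_d\rho(d,a)/N$. All other entries are at most $1/(N(N-m))\le\kappa/N$. Summing the column maxima and dividing by $\kappa$ gives (10). $\square$

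## 7. Case study: the password checker

In the checker of [1, Section 7], the secret $x$ and the attacker's input $a$ are $n$-bit strings. The defender picks an order $d$ of the $n$ positions. The program compares the strings in that order and stops at the first mismatch. The attacker observes either acceptance or the step $j\in\{1,\dots,n\}$ of rejection.

For the uniform prior and Bayes vulnerability, [1] proves that the uniform distribution on orders is optimal in Game IV. We use the same two symmetries as that proof, with averaging in place of its subgradient computation. Call $\mathbb V$ *symmetric* if it is invariant under the permutations of $\{0,1\}^n$ that flip or reorder bits. Bayes vulnerability and the negatives of Shannon and guessing entropy are symmetric.

**Theorem 2.** *Let the prior be uniform and $\mathbb V$ symmetric. Then $t=v=b$ and $h=\ell$, and the uniform distribution on orders is optimal in Games IV–VI. For Bayes vulnerability, the multiplicative leakage is $n+1$ in Games I–III, and in Games IV–VI it is*
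$$\Lambda_n=1+\sum_{j=1}^n\ \max_{1\le w\le n}\frac{\binom{n-j}{w-1}}{\binom nw}=\frac{\ln n}{e}+O(1).$$

*Proof.* Permuting the rows of a channel by flipping or reordering bits does not change its leakage. Since $C_{da}(x,y)=C_{d0}(x\oplus a,y)$, all the $F_a$ equal one function $F$. Hence $h=\ell$.

For $a=0$, applying the same permutation of positions to the secret and to the order leaves the output unchanged. So $F$ is invariant under a group that acts transitively on orders. The payoff table is therefore constant, which gives $t=v=b$. Averaging any $\delta$ over the group gives the uniform distribution, and by convexity this does not increase $F$.

Under the uniform prior, the multiplicative Bayes leakage is the sum of the column maxima of the channel. Each $C_{da}$ is deterministic and attains $n+1$ outputs, so its leakage is $n+1$.

Under the uniform order, acceptance contributes $1$. A secret at Hamming distance $w\ge1$ from $a$ is rejected at step $j$ with probability $P_j(w)=\binom{n-j}{w-1}/\binom nw$. This proves the formula for $\Lambda_n$.

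For the asymptotics, $P_j(w)=0$ if $w>n-j+1$, and otherwise
$$P_j(w)=\frac wn\prod_{i=1}^{j-1}\Big(1-\frac{w-1}{n-i}\Big).$$
For $j\ge2$ and $s=(w-1)/n$, this gives
$$P_j(w)\le\Big(\frac1n+s\Big)e^{-s(j-1)}\le\frac1n+\frac1{e(j-1)} .$$
Summing over $j$ gives $\Lambda_n\le(\ln n)/e+O(1)$.

For $2\le j\le n/2$, take $w=\lceil n/j\rceil$. Then $w/n\ge1/j$ and $w-1<n/j\le n-j$. Each factor of the product is at least
$$1-\frac{n}{j(n-j)}=\Big(1-\frac1j\Big)\Big(1-\frac{j}{(j-1)(n-j)}\Big)\ge0 .$$
Bernoulli's inequality and $(1-1/j)^{j-1}\ge1/e$ now give $P_j(w)\ge\frac1e\big(\frac1j-\frac1{n-j}\big)$. Summing over these $j$ gives $\Lambda_n\ge(\ln n)/e-O(1)$. $\square$

## 8. Related work

Leakage games were introduced in [3], for simultaneous play with hidden choice. The six games and their order come from [2] and its extended version [1], which is the closest work to ours. Condition (C1) and the incomparability of Games III and IV are due to them. The later article [4] develops leakage games further, including payoffs based on differential privacy. We know of no earlier description of the set of leakage vectors.

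Américo, Alvim and McIver [5] study the algebra of visible and hidden choice. For gain functions with values in $[0,1]$, they show that the posterior vulnerability of a hidden choice between two channels lies between the larger of the two weighted vulnerabilities and their sum. Their bounds concern one fixed composition, whereas Theorem 1 relates the equilibria of different games on the same system. Kawamoto, Chatzikokolakis and Palamidessi [10] give other compositional bounds on $g$-leakage.

Alon, Emek, Feldman and Tennenholtz [11] bound the loss in a zero-sum game with binary payoffs when the opponent learns some bits about the sampled action. This is close in spirit to the gap between Games I and II. The bound in Corollary 1(2) is an elementary fact about nonnegative matrices. Conditions (C4) and (C5) depend on the nonlinearity of hidden choice, since linear payoffs force $\ell=b$.

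## 9. Conclusion and future work

We have replaced the order among leakage games by an exact description of their joint values, for all numbers of actions. The hierarchy of [1] is essentially complete when these numbers are unrestricted. Once they are fixed, further constraints appear, and Theorem 1 lists all of them.

The theorem lets the vulnerability vary. For one fixed measure its conditions remain necessary, and for Bayes vulnerability they are sufficient up to scale. We have not determined the largest attainable scale, nor the set of leakage vectors for Shannon entropy alone.
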